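\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\pa}{\mathsf{pa}}
\newcommand{\MUCT}{\mathrm{MUCT}}
\newcommand{\PPOMIS}{\mathrm{PPOMIS}}

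\title{Multi-Objective Causal Bandits over Fixed Domains:\\
Three Values Suffice, and Two for a Single Reward}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner who knows the causal graph can discard many interventions before collecting any data. For problems with several rewards, Elahi, Ghasemi and Kocaoglu characterized the intervention sets that must be kept, the possibly Pareto-optimal minimal intervention sets. The models they use to show that a set is needed choose their own domains, which can be exponentially large. A learner, however, knows the domains, and might hope to prune further when they are small. We show that the characterization is exact for every prescribed choice of finite domains in which each non-reward variable with both a parent and a child takes at least three values. All other variables may be binary, and rewards may cause one another. With a single reward, the characterization is exact for all domains, binary ones included. If no reward has both a parent and a child, we obtain more: for any prescribed positive weights, every retained arm is the unique maximizer of the weighted reward in some model. No retained arm can then be replaced even by a policy that randomizes across different intervention sets. We also list the retained sets with polynomial delay.
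\end{abstract}

\section{Introduction}

A treatment or a public policy is usually judged by more than one outcome. Multi-objective bandits model this with vector rewards \citep{drugan2013}, and causal bandits let the arms be interventions on a known causal graph \citep{lattimore2016}. Since there are exponentially many interventions, the first task is to decide which of them are worth playing.

For one reward, \citet{lee2018} answered this question with the possibly-optimal minimal intervention sets. Their analysis has been extended to non-manipulable variables \citep{lee2019}, and to Markov equivalence classes, transportability and counterfactual actions \citep{park2026}. \citet{bhatija2025} proposed a version for several rewards. The work closest to ours is that of \citet{elahi2026}, who showed that this version keeps too many sets once the learner may randomize. Their Theorem~1 states that $\bW$ is a possibly Pareto-optimal minimal intervention set (PPOMIS) exactly when a sequence of latent projections, started from the graph $\G_{\overline{\bW}}$, returns $\bW$.

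Such a theorem has two halves. The half that discards sets is valid in every model. The other half needs, for each retained set, a witness: a model in which that set cannot be replaced. The known witnesses enlarge the domains as the graph grows. \citet{lee2018} place one parity model per confounder in separate bits of the variables. \citet{elahi2026} use variables with at least $2^{k+1}$ values when a reward is confounded with $k$ of its ancestors, and they undo each projection by making the projected variable a one-to-one function of its inputs. In a bandit problem the domains are given, because they define the arms. A variable with two or three values cannot carry a separate bit for every test that passes through it. These constructions therefore leave open whether the retained family is minimal for the problem that the learner actually faces. The one-to-one encoding is also unavailable in general when the projected variable is itself a binary reward.

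We construct witnesses inside the given domains. The contributions are as follows.
\begin{itemize}
\item The characterization of \citet{elahi2026} holds over any fixed finite domains in which the non-reward mediators, the variables with a parent and a child, have at least three values (Theorem~\ref{thm:main}). The graph is arbitrary, and the rewards remain binary even when they cause one another.
\item With one reward, two values suffice everywhere. Thus the family of \citet{lee2018} is minimal already for binary models.
\item In both cases, if no reward is a mediator, every retained arm is uniquely optimal in some model for any prescribed positive weight vector. The action space is then minimal arm by arm, against all randomized policies (Corollary~\ref{cor:arms}).
\item The retained sets can be listed with polynomial delay (Theorem~\ref{thm:list}).
\end{itemize}
We know of no earlier version of either characterization with domain sizes bounded independently of the graph. One case is not settled here: whether every retained set is needed when there are several rewards and some non-reward mediators are binary.

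\section{Preliminaries and Problem Setup}

Let $\G$ be an acyclic causal graph with vertex set $\bV$, $n$ vertices and $m$ directed or bidirected edges. The set $\bY\subseteq\bV$ consists of $d\ge1$ binary rewards, which cannot be intervened on. We delete every vertex that is neither a reward nor an ancestor of one. A \emph{mediator} is a vertex with both a parent and a child. We write $\G[\bA]$ for an induced subgraph, $\pa(\bA)$ for the parents of members of $\bA$, and $\G_{\overline{\bX}}$ for the graph without the edges that have an arrowhead in $\bX$. Directed paths may have length zero.

Each variable $V$ has a given finite domain $\D(V)$ with at least two values. A \emph{$\D$-model} is a structural causal model \citep{pearl2009} with these domains that conforms to $\G$. That is, the exogenous variables are independent, each variable is a function of its parents and its exogenous inputs, and two variables share an exogenous input only if a bidirected edge joins them. The values of a reward are written $+1$ (success) and $-1$ (failure). An \emph{arm} $(\bX,\bx)$ is the intervention $do(\bX=\bx)$ with $\bX\subseteq\bV\setminus\bY$, and $\mu(\bX,\bx)\in[0,1]^{\bY}$ is its vector of success probabilities. Coordinates are indicated by superscripts, and $e_Y$ is the unit vector of the reward $Y$.

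A set $\bX\subseteq\bV\setminus\bY$ is a \emph{minimal intervention set} (MIS) if each of its members is an ancestor of a reward in $\G_{\overline{\bX}}$. This is the graphical form of the notion given in Proposition~2 of \citet{elahi2026}. An \emph{MIS arm} is an arm whose target set is an MIS.

All our witnesses are \emph{kernel models}. In such a model each bidirected edge carries an independent uniform sign in $\{\pm1\}$. Each vertex $V$ is drawn, using private noise, from a conditional probability table $\theta_V$ given its parents and the signs on its bidirected edges. We call $\theta_V$ its \emph{kernel}. The model is \emph{positive} if all entries of all kernels are positive. Every interventional mean is a polynomial in $\theta=(\theta_V)$ and is affine in each single kernel.

\section{Pareto Optimality over Fixed Domains}
\label{sec:pareto}

The following is Definition~2 of \citet{elahi2026} with the domains held fixed. A randomized intervention on $\bX$ draws $\bx$ from a fixed distribution and plays $(\bX,\bx)$.

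\begin{definition}
An MIS $\bW$ is a \textbf{$\D$-PPOMIS} if, in some $\D$-model, there is a randomized intervention on $\bW$ such that no randomized intervention on any other MIS has a mean at least as large in every coordinate.
\end{definition}

To show that an arm $(\bW,\bw)$ has this property, it suffices to find for each MIS $\bX\ne\bW$ a vector $\lambda\ge0$ with
\begin{equation}
\lambda\cdot\mu(\bW,\bw)>\lambda\cdot\mu(\bX,\bx)\qquad\text{for all }\bx\in\D(\bX).
\label{eq:cert}
\end{equation}
The definition compares $\bW$ with one other set at a time, whereas a policy may mix arms from many sets. A stronger requirement is that a single $\lambda$ with positive entries makes $(\bW,\bw)$ the unique maximizer among all MIS arms. Its mean is then a Pareto-optimal vertex of the achievable polytope, and no mixture of the other MIS arms weakly dominates it.

We will meet the stronger requirement for every prescribed $\lambda$ when no reward is a mediator. That hypothesis cannot simply be dropped. Take the graph $X\to Y_1\to Y_2$ with $X\leftrightarrow Y_2$, in which $\emptyset$ is a PPOMIS, and suppose $\lambda^{Y_1}\ge\lambda^{Y_2}$. Given the exogenous inputs of $X$ and $Y_2$, raising the success probability of $Y_1$ by $t$ changes the weighted reward by at least $(\lambda^{Y_1}-\lambda^{Y_2})t\ge0$. So in every model, setting $X$ to the value most favorable to $Y_1$ is at least as good as observing.

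\section{Characterizing Possibly Pareto-Optimal Sets over Fixed Domains}

We first put the graphical criterion in a form that needs no projections. Let $\bY\subseteq\bR\subseteq\bV$. A vertex $V\notin\bR$ is \emph{$\bR$-confounded} with a reward $Y$ if there are a directed path $\alpha$ ending at $V$ and a directed path $\beta$ ending at $Y$ such that all their vertices other than the endpoint $V$ of $\alpha$ lie in $\bR$, and their initial vertices are equal or joined by a bidirected edge.

\begin{definition}
For $\bY\subseteq\bA\subseteq\bV$, the set $\MUCT(\bA)$ is obtained from $\bR=\bY$ by repeatedly adding a vertex that, in $\G[\bA]$, is an ancestor of some reward and is $\bR$-confounded with that same reward. A set $\bT$ with $\MUCT(\bT)=\bT$ is a \textbf{territory}, and $\pa(\bT)\setminus\bT$ is its \textbf{border}.
\end{definition}

The rule is monotone in $\bR$, so the order of additions does not matter. The terminology comes from \citet{lee2018}. Write $\PPOMIS(\G_{\overline{\bW}},\bY)$ for the intervention set returned on $\G_{\overline{\bW}}$ by the full version of the procedure \texttt{ComputeMUCTandPPOMIS} of \citet{elahi2026}. All proofs are in the appendix.

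\begin{lemma}
\label{lem:terr}
The set $\MUCT(\bA)$ is a territory and contains every territory inside $\bA$. If $\bT$ is a territory with border $\bW$, then each vertex of $\bT$ has a directed path inside $\bT$ to a reward, $\bW$ is an MIS, and $\MUCT(\bV\setminus\bW)=\bT$.
\end{lemma}

\begin{lemma}
\label{lem:same}
For $\bW\subseteq\bV\setminus\bY$, the set $\PPOMIS(\G_{\overline{\bW}},\bY)$ is the border of $\MUCT(\bV\setminus\bW)$. It equals $\bW$ if and only if $\bW$ is the border of a territory.
\end{lemma}

The next proposition is the discarding half of the theorem of \citet{elahi2026}. It holds for all domains, and we include a short proof for completeness.

\begin{proposition}
\label{prop:sound}
Let $\bX\subseteq\bV\setminus\bY$, and let $\bW$ be the border of $\MUCT(\bV\setminus\bX)$. In every $\D$-model, each $\mu(\bX,\bx)$ is a convex combination of the vectors $\mu(\bW,\bw)$, $\bw\in\D(\bW)$.
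\end{proposition}

For the other half we need one model in which every intervention inside a territory is harmful. In a model on $\G[\bR]$, write $\mu_{\bx}$ for the mean under $do(\bX=\bx)$ and $\mu_\emptyset$ for the observational mean.

\begin{definition}
A kernel model on $\G[\bR]$ \textbf{protects} $\bR$ if for every nonempty $\bX\subseteq\bR\setminus\bY$ there is $\lambda_{\bX}\ge0$ such that $\lambda_{\bX}\cdot\mu_\emptyset>\lambda_{\bX}\cdot\mu_{\bx}$ for all $\bx\in\D(\bX)$. It \textbf{$\lambda$-protects} $\bR$ if one can take $\lambda_{\bX}=\lambda$ for every $\bX$.
\end{definition}

\begin{proposition}
\label{prop:binary}
If $d=1$, then for all domains, every territory is protected by some kernel model.
\end{proposition}

In this model each variable is the product of its latent signs and a random subset of its parents. Parity models are a standard source of examples in causal inference \citep{shpitser2006,lee2018}. The new point is the choice of the edge probabilities. A fixed-point argument, using the map of \citet{nash1951}, ensures that every vertex accounts for a share of the reward that stays bounded below as these probabilities tend to zero. An intervention destroys this share, and what it can gain is of lower order.

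\begin{proposition}
\label{prop:ternary}
Suppose that every non-reward mediator has at least three values, and let $\bT$ be a territory.
\begin{enumerate}
\item[(a)] If no reward is a mediator, then for every $\lambda\in\mathbb{R}_{>0}^{\bY}$ some kernel model $\lambda$-protects $\bT$.
\item[(b)] Wherever the rewards lie in the graph, some kernel model protects $\bT$.
\end{enumerate}
\end{proposition}

Here we add vertices one path at a time. The new path perturbs existing kernels in directions that leave the weighted reward unchanged, so it helps only through a correlation that any intervention on it breaks. The third value is used to prove that suitable directions exist at one explicit model. As in genericity arguments for faithfulness \citep{meek1995}, they then exist on a dense set of models.

\begin{theorem}
\label{thm:main}
Suppose that $d=1$ or that every non-reward mediator has at least three values. A set $\bW\subseteq\bV\setminus\bY$ is a $\D$-PPOMIS if and only if $\PPOMIS(\G_{\overline{\bW}},\bY)=\bW$. Moreover, for each such $\bW$ and each $\bw\in\D(\bW)$:
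\begin{enumerate}
\item[(i)] there is a positive kernel model with domains $\D$ in which no randomized intervention on another MIS weakly dominates $(\bW,\bw)$;
\item[(ii)] if no reward is a mediator, then for every $\lambda\in\mathbb{R}_{>0}^{\bY}$ there is such a model in which $(\bW,\bw)$ is the unique maximizer of $\lambda\cdot\mu$ among all MIS arms.
\end{enumerate}
\end{theorem}

The hypothesis of (ii) holds whenever no reward is an ancestor of another, and in particular when $d=1$. The witnesses satisfy finitely many strict inequalities, so all nearby kernel models are witnesses too. Let $\mathcal{A}$ be the set of arms whose target set is a border.

\begin{corollary}
\label{cor:arms}
Under the hypotheses of Theorem~\ref{thm:main}(ii), the mixtures of a set $\mathcal{A}'$ of MIS arms attain the whole policy-level Pareto frontier in every $\D$-model if and only if $\mathcal{A}'\supseteq\mathcal{A}$. If $\mathcal{A}'\not\supseteq\mathcal{A}$, then for every positive weight vector there is a $\D$-model in which every learner confined to $\mathcal{A}'$ has linear scalarized regret.
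\end{corollary}

The enumeration algorithm of \citet{elahi2026} comes without a bound on its running time. Lemma~\ref{lem:terr} makes the standard divide-and-conquer method for closed sets \citep{boley2010} applicable.

\begin{theorem}
\label{thm:list}
The borders of $\G$ can be listed without repetition and with delay $O(dn(n+m))$.
\end{theorem}

\section{Conclusion}

The graphical characterization of possibly Pareto-optimal minimal intervention sets does not depend on large domains. Three values at the non-reward mediators suffice for any number of rewards, and two values suffice for one reward. In these cases, knowing the domains does not let a learner discard any further intervention set. It remains open whether the third value is ever necessary when there are several rewards.

\appendix
\section{Technical appendices}

\subsection{Conventions}

We name two values of every domain $+1$ and $-1$. In the proof of Proposition~\ref{prop:ternary}, we name a third value of each non-reward mediator $0$. Any other value is read as $+1$ when it is copied or multiplied.

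A \emph{direction} at a vertex $Z$ is a real table of the same shape as its kernel in which every row sums to zero. The derivative of $\mu_\emptyset$ in a direction $\zeta$ at $Z$ is linear in $\zeta$ and polynomial in the other kernels. Since $\mu_\emptyset$ is affine in the kernel of $Z$, this derivative is exactly the change caused by adding $\zeta$. We write $\zeta^0$ for the kernel that always outputs $+1$ minus the kernel that always outputs $-1$.

Open sets of kernels are taken relative to the affine space of tables with row sums one. We repeatedly use two facts. A polynomial or rational function that is defined and nonzero at one point is nonzero on a dense open set. Also, protection is an open condition, so a protecting model may be taken positive.

\subsection{Proof of Lemma~\ref{lem:terr}}

Suppose that $V$ can be added to $\bR$ on account of the reward $Y$, and take a directed path from $V$ to $Y$ in $\G[\bA]$. All vertices of this path outside $\bR$ can be added in their order, because $\alpha$ can be extended along the path. Hence $\bT=\MUCT(\bA)$ can be built by adding whole paths that end at rewards. These additions use only vertices of $\bT$. Thus $\MUCT(\bT)=\bT$, and each vertex of $\bT$ reaches a reward inside $\bT$. An addition that is valid in an induced subgraph of $\G[\bA]$ is valid in $\G[\bA]$, so $\bT$ contains every territory inside $\bA$.

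Let $\bT$ be any territory and $\bW$ its border. Each member of $\bW$ has a child in $\bT$, and therefore reaches a reward in $\G_{\overline{\bW}}$. So $\bW$ is an MIS. Every directed path from outside $\bT$ to a reward meets $\bW$, which gives $\MUCT(\bV\setminus\bW)\subseteq\bT$. The first paragraph gives the reverse inclusion. \qed

\subsection{Proof of Lemma~\ref{lem:same}}

The procedure of \citet{elahi2026} projects out the vertices that have a bidirected edge to a reward descendant, and the rewards that are parents of rewards, until none is left. We use two facts from Steps~1 and~2 in the proof of their Theorem~1. At each stage the graph is the latent projection of the input onto the remaining vertices. Every removed vertex has a directed path to a surviving reward on which all other vertices are removed.

Run the procedure on $\G_{\overline{\bW}}$, and let $\bT$ consist of $\bY$ and the removed vertices. Members of $\bW$ have no parents and no bidirected edges. They are therefore never removed, and no directed path from outside $\bW$ meets them. A removed non-reward vertex is $\bR$-confounded with a reward descendant, where $\bR$ consists of $\bY$ and the vertices removed earlier. By induction, $\bT\subseteq\MUCT(\bV\setminus\bW)$.

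Suppose the inclusion is strict. Then some $V\notin\bT$ is $\bT$-confounded with a reward descendant in $\G[\bV\setminus\bW]$, through paths $\alpha$ and $\beta$. If the last vertex of $\beta$ is removed, extend $\beta$ through removed vertices so that it ends at a surviving reward. Call its last vertex $Y'$. All surviving vertices of $\beta$ are rewards, and two consecutive ones would be parent and child in the final graph. So $Y'$ is the only one. The first surviving vertex of $\alpha$ is then a proper ancestor of $Y'$ and has a bidirected edge to $Y'$ in the final graph. This contradicts termination, so $\bT=\MUCT(\bV\setminus\bW)$.

The output consists of the parents of the surviving rewards in the final graph. By the two facts, these are the surviving vertices with a child in $\bT$. By termination none of them is a reward, so the output is $\pa(\bT)\setminus\bT$. The last assertion follows from Lemma~\ref{lem:terr}. \qed

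\subsection{Proof of Proposition~\ref{prop:sound}}

Put $\bT=\MUCT(\bV\setminus\bX)$ and fix a reward $Y$. Let $\bA$ be the set of vertices that reach $Y$ inside $\bT$, let $\bU_{\bA}$ be their exogenous inputs, and let $\bW_Y=\pa(\bA)\setminus\bA\subseteq\bW$. Under every intervention disjoint from $\bT$ we have $Y=f(\bW_Y,\bU_{\bA})$, with the same function $f$.

Under $do(\bX=\bx)$, the vector $\bW_Y$ is independent of $\bU_{\bA}$. Otherwise some member of $\bU_{\bA}$ would have a directed path to $\bW_Y$ avoiding $\bX$. The first observed vertex of that path outside $\bT$ would be $\bT$-confounded with $Y$ and an ancestor of $Y$ in $\G[\bV\setminus\bX]$, contrary to the definition of $\bT$. Therefore
\[
\mu^Y(\bX,\bx)=\sum_{\bw}\PP(\bW=\bw\mid do(\bX=\bx))\,\mu^Y(\bW,\bw).
\]
The weights do not depend on $Y$. \qed

\subsection{Proof of Proposition~\ref{prop:binary}}

Let $Y$ be the reward, assume $\bT\ne\{Y\}$, and work in $\G[\bT]$. By Lemma~\ref{lem:terr}, $Y$ is the only vertex without a child. A vertex added in the construction of $\MUCT(\bT)$ has a parent or a bidirected neighbor among the earlier vertices. Hence every vertex can be reached from $Y$ in fewer than $n$ steps, each of which follows a bidirected edge or goes from a parent to a child. Put $\delta=n^{-n}$ and $\varepsilon=\delta/(2n)$.

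\medskip\noindent\emph{Step 1: A random parity model.}
For each $V\ne Y$, let $(q_e)$ be a probability vector on the directed edges leaving $V$. Declare each directed edge $e$ \emph{open} with probability $\varepsilon q_e$, independently, using the private noise of its head. Let $K_V$ be the product of the signs on the bidirected edges at $V$, and set
\[
V=K_V\prod_{P:\ P\to V\text{ is open}}P .
\]
This is a kernel model in which only the values $\pm1$ occur.

Call $V$ \emph{active} if it has an odd number of open directed paths to $Y$. In particular $Y$ is active. Substitution gives $Y=\prod_{V\text{ active}}K_V$. Let $\mathcal{B}$ be the event that no bidirected edge has exactly one active endpoint. Given the open edges, $Y$ equals $+1$ on $\mathcal{B}$ and is a uniform sign otherwise. Thus $\E[Y]=\PP(\mathcal{B})$.

This probability is positive for every $q$. Indeed, choose at each $V\ne Y$ one outgoing edge with $q_e>0$. With positive probability exactly the chosen edges are open, and then every vertex is active.

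\medskip\noindent\emph{Step 2: Equalizing the outgoing edges.}
For a directed edge $e$, define
\[
h_e(q)=\PP(e\text{ is open and its head is active}\mid\mathcal{B}).
\]
This is continuous on the product of the simplices, and it vanishes when $q_e=0$. For $e$ leaving $V$, let $g_e=\max\{0,\bar h_V-h_e\}$, where $\bar h_V$ is the average of $h$ over the edges leaving $V$. Let $G_V$ be the sum of these $g_e$. By Brouwer's theorem, the map $q_e\mapsto(q_e+g_e)/(1+G_V)$ has a fixed point. There $q_eG_V=g_e$ for every $e$ leaving $V$.

Suppose $G_V>0$. An edge $e$ leaving $V$ with the largest $h_e$ has $g_e=0$, hence $q_e=0$, hence $h_e=0$. Then $h$ vanishes on all edges leaving $V$, and $G_V=0$, a contradiction. So at the fixed point all edges leaving a given vertex have the same value of $h$. We use this $q$ from now on.

Let $a_V=\PP(V\text{ is active}\mid\mathcal{B})$. An active vertex $V\ne Y$ has an open edge to an active child. For every edge $e=(V\to V')$ it follows that
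\[
a_{V'}\ge h_e\ge a_V/n .
\]
The definition of $\mathcal{B}$ gives $a_{V'}=a_V$ whenever $V\leftrightarrow V'$. Since $a_Y=1$, we conclude that $a_V\ge\delta$ for every $V\in\bT$.

\medskip\noindent\emph{Step 3: Every intervention loses.}
Intervene on a nonempty $\bX\subseteq\bT\setminus\{Y\}$, and let $\mathcal{F}$ be the event that no edge leaving $\bX$ is open. Given the open edges, $Y$ is now a fixed sign times $\prod K_V$, where the product is over the vertices that are active after all edges leaving $\bX$ have been closed. The edges are independent, so closing these edges has the same law as conditioning on $\mathcal{F}$. Hence $\E[Y\mid do(\bX=\bx)]\le\PP(\mathcal{B}\mid\mathcal{F})$.

On $\mathcal{F}$ no member of $\bX$ is active, so $\PP(\mathcal{F}\mid\mathcal{B})\le1-\delta$. A union bound gives $\PP(\mathcal{F})\ge1-n\varepsilon=1-\delta/2$. Therefore
\[
\E[Y\mid do(\bX=\bx)]\le\frac{1-\delta}{1-\delta/2}\,\PP(\mathcal{B})<\E[Y].
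\]
The success probability is $(1+\E[Y])/2$, so the model protects $\bT$. \qed

\subsection{Proof of Proposition~\ref{prop:ternary}}

We work in $\G[\bT]$. Call $\bR$ \emph{admissible} if $\bY\subseteq\bR\subseteq\bT$ and each of its vertices reaches a reward inside $\bR$. We start from $\bR=\bY$, which every model protects, and enlarge $\bR$ until it equals $\bT$.

Part (b) needs an additional invariant. For rewards $P$ and $Y'$, let $\varphi_{P,Y'}$ be the success probability of $Y'$ when $P$ is forced to $+1$, minus that when $P$ is forced to $-1$. Forcing a reward is only a device of the proof. A model on $\G[\bR]$ is \emph{oriented} if every reward $P$ with a child in $\bR$ has $\varphi_{P,Y'}<0$ for some reward $Y'$. We record one observation.
\begin{enumerate}
\item[($*$)] Suppose that a model protects an admissible set $\bR$, and that every reward violating the orientation condition is ignored by all kernels. Then some oriented model protects $\bR$.
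\end{enumerate}
To see this, make the model positive by mixing each kernel slightly with the uniform one. Let $P$ be a violating reward. By admissibility there is a directed path in $\G[\bR]$ from $P$ to another reward $Y'$ with no reward in its interior. Consider the models that ignore all the other violating rewards. On these models $\varphi_{P,Y'}$ is a nonzero polynomial, as one sees by copying along the path. Exchanging the two values of $P$ in the kernels of its children negates this polynomial and fixes the current model. So $\varphi_{P,Y'}<0$ at models arbitrarily close to the current one, where all earlier strict inequalities persist. Treating the violating rewards one at a time proves ($*$).

Applied to independent uniform rewards, ($*$) gives an oriented model for $\bR=\bY$. Now let $\bR\ne\bT$ be admissible, and let $\theta^\circ$ be a positive model on $\G[\bR]$. In part (a) we assume that it $\lambda$-protects $\bR$. In part (b) we assume that it is oriented and protects $\bR$. We construct a model with the same property on a larger admissible set.

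\medskip\noindent\emph{Step 1: A path with the fewest new vertices.}
A \emph{link} is a directed path from a vertex outside $\bR$ to a reward with which that vertex is $\bR$-confounded. A link exists, since otherwise $\MUCT(\bT)\subseteq\bR$. Choose a link $\pi$, from $V$ to $Y$, whose set $\bN$ of vertices outside $\bR$ is as small as possible. Let $\alpha,\beta$ witness the confounding.

If $\alpha$ meets $\beta$, start both at the last vertex of $\alpha$ that lies on $\beta$. So either they share only their initial vertex, or they are disjoint and a bidirected edge joins their initial vertices. The \emph{source} is the shared vertex in the first case and the sign on that edge in the second. We regard the source as the beginning of both paths.

Let $M$ be the first vertex of $\pi$ on $\beta$. Let $\pi$ follow $\beta$ after $M$, stop both at the first reward at or after $M$, and rename that reward $Y$. The result is still a link, and by minimality $\bN$ is unchanged. We now have two internally disjoint routes from the source to $M$. The \emph{left route} follows $\alpha$ and then $\pi$, and it contains $\bN$. The \emph{right route} follows $\beta$. They continue along a common \emph{tail} from $M$ to $Y$. The set $\bR'=\bR\cup\bN$ is admissible.

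Let $\cH$ consist of $\G[\bR]$ and the edges of the two routes, including the bidirected edge if the source is a sign. Let $V_k\to Z_k$, for $k=1,\dots,r$, be the edges of $\pi$ from $\bN$ to $\bR$, in order. Let $\bY_k$ be the nonempty set of rewards that $Z_k$ reaches inside $\bR$, so that $Y\in\bY_r$. Let $\bA_k$ be the set of vertices that reach $\bY_k$ inside $\bR$, and let $\bU_k$ be their exogenous inputs in $\cH$. Minimality has four consequences.
\begin{enumerate}
\item[(F1)] \emph{If $V'\in\bN$ precedes $Z_k$ on $\pi$ and is $\bR$-confounded with a member of $\bY_k$, then $V'=V$ and $k=r$.} Follow $\pi$ from $V'$ to $Z_k$ and continue inside $\bR$ to that reward. This is a link, so it contains all of $\bN$.
\item[(F2)] \emph{The sets $\bY_k$ are disjoint, and so $Z_j\notin\bA_k$ for $j\ne k$.} If $j<k$ and $Y'\in\bY_j\cap\bY_k$, then the first vertex of $\bN$ after $Z_j$ is $\bR$-confounded with $Y'$, by two paths starting at $Z_j$. This contradicts (F1).
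\item[(F3)] \emph{Every directed path in $\cH$ from $V$ to $V_r$ contains $\bN$.} Its continuation along $\pi$ is a link.
\item[(F4)] \emph{In any kernel model on $\cH$, under an intervention on $\bX\subseteq\bN$, the variable $V_k$ is independent of $\bU_k$ unless $k=r$ and $\bX=\emptyset$.} Dependence requires a directed path from a member of $\bU_k$ to $V_k$ that avoids $\bX$. The first vertex of $\bN$ on this path is $\bR$-confounded with a member of $\bY_k$, and it precedes $Z_k$ on $\pi$ by acyclicity. By (F1) it is $V$ and $k=r$. By (F3), $\bX=\emptyset$.
\end{enumerate}

\medskip\noindent\emph{Step 2: The perturbed model.}
Let $\theta$ range over kernels for the vertices of $\bR$ that depend on their parents in $\bR$ and their signs in $\cH$. At most one of these signs is new, and $\theta^\circ$ ignores it. Such a $\theta$ defines a model on $\bR$ alone, with means $\mu_{\bx}(\theta)$. Let $L_k(\theta;\zeta_k)$ be the derivative of $\mu_\emptyset(\theta)$ in a direction $\zeta_k$ at $Z_k$. This vector is supported on $\bY_k$.

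Given $\zeta=(\zeta_1,\dots,\zeta_r)$, define the \emph{perturbed model} on $\cH$ as follows. Each vertex of $\bN$ copies its predecessor on the left route. This is possible because a vertex of $\bN$ whose predecessor is observed is a non-reward mediator. The vertex $Z_k$ uses the kernel $\theta_{Z_k}+V_k\zeta_k$, and the other vertices use $\theta$. This is a valid model when $\theta$ is positive and $\zeta$ is small. Its means $\nu_{\bx}$ are polynomials in $(\theta,\zeta)$.

Rewards outside $\bigcup_k\bY_k$ are unaffected by the perturbation. By (F2), $V_k\to Z_k$ is the only directed edge of $\cH$ entering $\bA_k$. So the rewards in $\bY_k$ are functions of $V_k$ and $\bU_k$. By (F4), every intervention $\bx$ on a nonempty subset of $\bN$ satisfies
\begin{equation}
\nu_{\bx}=\mu_\emptyset(\theta)+\sum_{k=1}^r\E_{\bx}[V_k]\,L_k(\theta;\zeta_k).
\label{eq:cut}
\end{equation}
Define the polynomial vector $C=C(\theta,\zeta)$ by
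\begin{equation}
\nu_\emptyset=\mu_\emptyset(\theta)+\sum_{k=1}^r\E[V_k]\,L_k(\theta;\zeta_k)+C .
\label{eq:uncut}
\end{equation}
By (F4) again, $C$ is supported on $\bY_r$. It is affine in $\zeta_r$, because the laws of the $V_k$ do not involve $\zeta_r$. It vanishes at $\zeta_r=0$, so it is linear in $\zeta_r$.

At $(\theta^\circ,0)$ the vertices of $\bN$ affect no reward. We can therefore fix an open neighborhood $O$ of $\theta^\circ$ and a bound on $\zeta$ with the following properties. For $\theta\in O$ and $\zeta$ within the bound, the perturbed model is valid, and every $\bX\subseteq\bR'\setminus\bY$ that meets $\bR$ satisfies the protection inequalities with the old vector $\lambda_{\bX\cap\bR}$. In part (b), the old negative effects $\varphi_{P,Y'}$ also remain negative. Below, ``small'' means within this bound. For protection, it remains to handle the nonempty sets $\bX\subseteq\bN$.

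\medskip\noindent\emph{Step 3: A test point.}
We exhibit a point $(\theta^*,\zeta^*)$ at which the relevant polynomials can be evaluated. It need not be close to $(\theta^\circ,0)$. Consider the following rules.
\begin{itemize}
\item The source is a uniform sign. The vertex $M$ outputs the product of its predecessors on the two routes. Every other vertex of the routes and the tail copies its predecessor.
\item Each remaining vertex of $\bR$ outputs $0$ if one of its parents in $\bR$ equals $0$, and $+1$ otherwise.
\item A reward that is required to output $0$ outputs $-1$ instead.
\end{itemize}
A non-reward vertex that may be required to output $0$ has a parent and a child, so the value is available. Only the rules of the $Z_k$, among those of $\bR$, refer to $\bN$. Let $\kappa_k^t$ be the kernel of $Z_k$ obtained by substituting $t\in\{+1,-1,0\}$ for $V_k$, and put
\[
\theta^*_{Z_k}=\tfrac12(\kappa_k^{+1}+\kappa_k^{-1}),\qquad
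\zeta_k^*=\tfrac12(\kappa_k^{+1}-\kappa_k^{-1}),\qquad
\xi_k=\kappa_k^0-\theta^*_{Z_k}.
\]
The other kernels of $\theta^*$ are given by the rules. Let $\pi_0$ be the part of $\pi$ from $Z_r$ up to but excluding $M$. It is empty if $Z_r=M$.
\begin{enumerate}
\item[(T1)] \emph{$C(\theta^*,\zeta^*)=e_Y/2$.} In the perturbed model both routes carry the source. So $\E[V_k]=0$, and $Y$ always succeeds. In the model $\theta^*$, the reward $Y$ is a uniform sign. In both models the other rewards on the routes are uniform signs, and all remaining rewards succeed.
\item[(T2)] \emph{$L_k(\theta^*;\zeta_k^*)$ is supported on the rewards that lie on $\pi$ before $M$. Also $L_r^P(\theta^*;\zeta_r^*)=1/2$ for each reward $P$ on $\pi_0$.} Give $Z_k$ the kernel $\kappa_k^t$ with $t=\pm1$. No $0$ occurs, and $M$ is still a uniform sign, because the right route carries the source. So only rewards that copy $Z_k$ before $M$ have a law that depends on $t$, and they equal $t$.
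\item[(T3)] \emph{If $\pi_0$ contains no reward, then $L_r^Y(\theta^*;\xi_r)=-1/2$.} Under $\kappa_r^0$ the value $0$ passes along $\pi$, and $Y$ fails.
\item[(T4)] \emph{If no reward is a mediator, then each $L_k(\theta^*;\xi_k)$ is nonzero and has no positive coordinate.} The only rewards on the routes and the tail are now $Y$ and possibly the source, which is unaffected. The other rewards always succeed under $\theta^*$, so they cannot improve. For $k=r$ the claim follows from (T3).

For $k<r$, the reward $Y$ is unaffected by (F2). Take a path inside $\bR$ from $Z_k$ to a reward $Y'$. It avoids $\alpha$ by acyclicity. By (F2) it avoids $\beta$, and also every vertex that some $Z_j$ with $j\ne k$ reaches inside $\bR$. It therefore meets the routes and the tail only in the segment of $\pi$ from $Z_k$ to the next vertex of $\bN$. Under $\kappa_k^0$ the vertices of $\bR$ on that segment equal $0$. The rest of the path propagates this value, and $Y'$ fails.
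\end{enumerate}

\medskip\noindent\emph{Step 4: Completing part (a).}
For real numbers $\varepsilon_1,\dots,\varepsilon_r$, set
\begin{equation}
\zeta_k=\varepsilon_k\left(\zeta_k^*-\frac{\lambda\cdot L_k(\theta;\zeta_k^*)}{\lambda\cdot L_k(\theta;\xi_k)}\,\xi_k\right).
\label{eq:neutral}
\end{equation}
Then $\lambda\cdot L_k(\theta;\zeta_k)=0$. By \eqref{eq:cut} and \eqref{eq:uncut},
\[
\lambda\cdot(\nu_\emptyset-\nu_{\bx})=\lambda\cdot C
\]
for every intervention on a nonempty subset of $\bN$.

At $\theta^*$ the denominators in \eqref{eq:neutral} are nonzero by (T4). The numerators vanish by (T2), since a reward on $\pi$ before $M$ would be a mediator. So $\lambda\cdot C$ is a rational function of $(\theta,\varepsilon_1,\dots,\varepsilon_r)$, and by (T1) it equals $\lambda^Y/2\ne0$ at $(\theta^*,1,\dots,1)$. Choose $\theta\in O$ at which the denominators are nonzero and $\lambda\cdot C$ is a nonzero polynomial in the $\varepsilon_k$. Then choose the $\varepsilon_k$ so that $\zeta$ is small and $\lambda\cdot C\ne0$. Since $C$ is linear in $\zeta_r$, the sign of $\varepsilon_r$ can be chosen to make $\lambda\cdot C>0$. The perturbed model $\lambda$-protects $\bR'$, which proves (a).

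\medskip\noindent\emph{Step 5: Opposite effects across a binary reward.}
We turn to (b). A reward on $\pi_0$ cannot pass on the value $0$, and orientation takes the place of (T3) in that case. Suppose that $\pi_0$ contains a reward, and let $P$ be the first one. It has a child in $\bR$, so $\varphi_{P,Y'}<0$ on $O$ for some reward $Y'\neq P$. Write $L=L_r$ and $Z=Z_r$. We claim that
\begin{equation}
L^P(\theta;\eta)\,L^{Y'}(\theta;\eta)<0\quad\text{for some $\theta\in O$ and some direction $\eta$ at $Z$.}
\label{eq:opposite}
\end{equation}
If $Z=P$, take $\eta=\zeta^0$, for which the two factors are $1$ and $\varphi_{P,Y'}$.

Otherwise let $\rho$ be the part of $\pi$ from $Z$ to $P$. Its vertices other than $P$ are non-reward mediators. Suppose that \eqref{eq:opposite} fails. Then the linear forms $L^P(\theta;\cdot)$ and $L^{Y'}(\theta;\cdot)$ are linearly dependent for every $\theta\in O$. Their $2\times2$ minors are polynomials, so the forms are dependent for all $\theta$. Copying along $\rho$ shows that $L^P(\theta;\zeta^0)$ is not identically zero. Hence
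\[
L^{Y'}(\theta;\cdot)=c(\theta)\,L^P(\theta;\cdot)
\]
for a rational function $c$, and $c\ge0$ on a dense subset of $O$.

The function $c$ does not depend on the kernels on $\rho$. For the kernel of $Z$ this holds because $L$ does not depend on it. Let $Q\ne Z$ lie on $\rho$, and fix all other kernels. The affine maps $\theta_Q\mapsto L^P(\theta;\cdot)$ and $\theta_Q\mapsto L^{Y'}(\theta;\cdot)$ extend to linear maps $f$ and $g$ on the span of the kernels of $Q$, and $f(u),g(u)$ are dependent for every $u$. If $f$ has rank at least two, this forces $g$ to be a constant multiple of $f$. Indeed, when $f(u)$ and $f(u')$ are independent, considering $u+u'$ shows that the ratios at $u$ and $u'$ agree, and the remaining points follow by continuity.

The rank is at least two when the vertices of $\rho$ other than $Z$ and $Q$ copy their predecessors. To see this, for $t\in\{+1,0\}$, let $Q$ output $+1$ if its predecessor is read as $t$, and $-1$ otherwise. The two resulting forms are the changes in the probabilities that $Z$ is read as $+1$ and as $0$. They are independent because $Z$ also has the value $-1$. So the rank is at least two on a dense set of choices of the other kernels, and $c$ does not depend on $\theta_Q$.

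Now give $P$ a constant kernel. Then $L^P=0$, so $L^{Y'}=0$ for all choices of the other kernels. Consequently every directed path from $Z$ to $Y'$ inside $\bR$ contains $P$, since copying along a path that avoids $P$ would give $L^{Y'}(\theta;\zeta^0)=1$. The same follows for paths to $Y'$ from any vertex of $\rho$. Thus $\varphi_{P,Y'}$ does not depend on the kernels on $\rho$ either. Finally, let the vertices of $\rho$ after $Z$ copy their predecessors. Then $L^P(\theta;\zeta^0)=1$ and $L^{Y'}(\theta;\zeta^0)=\varphi_{P,Y'}$. Therefore $c=\varphi_{P,Y'}$ identically, which is negative on $O$. This contradiction proves \eqref{eq:opposite}.

\medskip\noindent\emph{Step 6: Completing part (b).}
In the perturbed model put
\[
\gamma_j=\E[V_r\mid do(V_j=+1)]-\E[V_r\mid do(V_j=-1)].
\]
Then $\gamma_r=2$, and every $\gamma_j$ equals $2$ at the test point. For $j<r$, the polynomial $\gamma_j$ is linear in $\zeta_j$. It does not involve $\zeta_r$, and by (F3) it does not involve $\zeta_i$ for $i<j$. We distinguish two cases.
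\begin{itemize}
\item If $\pi_0$ contains no reward, define $\zeta_r$ by \eqref{eq:neutral} with $\lambda=e_Y$ and $\varepsilon_r=1$, and let $\Delta=C^Y$. By (T1)--(T3), $\Delta$ is defined and equals $1/2$ at the test point.
\item Otherwise, let $(\theta,\zeta_r)$ range over the nonempty open set on which \eqref{eq:opposite} holds with $\eta=\zeta_r$. Let $\Delta=L_r^PC^Y-L_r^YC^P$. By (T1) and (T2), this polynomial equals $1/4$ at the test point.
\end{itemize}
In either case we can fix $\theta\in O$ and $\zeta_r$ as described, so that $\Delta$ and all the $\gamma_j$ are nonzero polynomials in $\zeta_1,\dots,\zeta_{r-1}$. Choose these directions small and with all $\gamma_j\ne0$. Changing the signs of $\zeta_{r-1},\dots,\zeta_1$ in that order as needed makes all $\gamma_j$ positive. A further slight change gives $\Delta\ne0$.

There is now a vector $\lambda'\ge0$, supported on $\bY_r$, with
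\[
\lambda'\cdot L_r(\theta;\zeta_r)=0\qquad\text{and}\qquad\lambda'\cdot C\ne0 .
\]
In the first case take $\lambda'=e_Y$. In the second case $L_r(\theta;\zeta_r)$ has coordinates of both signs. The positive vectors in $\mathbb{R}^{\bY_r}$ orthogonal to it therefore form a nonempty open subset of its orthogonal hyperplane. They cannot all be orthogonal to $C$, because $\Delta\ne0$ shows that $C$ is not a multiple of $L_r(\theta;\zeta_r)$.

Multiply $\zeta_r$ by a nonzero real number so that it is small and $\lambda'\cdot C>0$. By (F2), $\lambda'\cdot L_k=0$ for $k<r$. Equations \eqref{eq:cut} and \eqref{eq:uncut} now show that $\lambda'$ serves for every nonempty $\bX\subseteq\bN$. So the perturbed model protects $\bR'$.

It remains to orient it. We may assume that $L_r^{Y''}(\theta;\zeta_r)<0$ for some $Y''\in\bY_r$. This is already true in the second case. In the first case it is achieved, with $Y''=Y$, by adding to $\zeta_r$ a multiple of $\xi_r$ so slight that all strict inequalities persist.

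Rewards with a child in $\bR$ keep their negative effects by Step~2. Let $P'$ be a reward with no child in $\bR$ but with a child in $\cH$. That child is unique, and it begins a run of consecutive vertices of $\bN$ that ends at some $V_j$. The run copies $P'$, and $P'$ influences $\bY_r$ only through $V_j$. By \eqref{eq:cut},
\[
\varphi_{P',Y''}=\gamma_j\,L_r^{Y''}(\theta;\zeta_r)<0 .
\]
Every other reward is ignored by all kernels. Regarding the perturbed model as a kernel model on $\G[\bR']$ and applying ($*$), we obtain an oriented model that protects $\bR'$. This completes the induction. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:arms}}

By Lemma~\ref{lem:same}, the condition in the theorem says that $\bW$ is a border.

\medskip\noindent\textbf{(If part.)}
Let $\bW$ be the border of a territory $\bT$. It is an MIS by Lemma~\ref{lem:terr}. Fix $\bw\in\D(\bW)$. We prove (i) and (ii) together. For (ii) let $\lambda$ be the prescribed vector, and for (i) let $\lambda$ be the all-ones vector. Propositions~\ref{prop:binary} and~\ref{prop:ternary} give a positive model $\theta$ on $\G[\bT]$ that protects $\bT$, and in case (ii) $\lambda$-protects it.

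For each $W\in\bW$, choose a child $Z_W\in\bT$. The derivative of $\lambda\cdot\mu_\emptyset$ in the direction $\zeta^0$ at $Z_W$ is a nonzero polynomial in $\theta$. To see this, copy along a path inside $\bT$ from $Z_W$ up to the first reward, and make all other vertices constant. After a slight change of $\theta$, we can therefore choose for each $W$ a direction $\eta_W$ at $Z_W$ in which the derivative equals $1$.

Extend the model to $\G$ by making the variables outside $\bT$ independent and uniform. For each $W\in\bW$, add the term $-\varepsilon\,\mathbf{1}\{W\ne w_W\}\,\eta_W$ to the kernel of $Z_W$, where $w_W$ is the value that $\bw$ assigns to $W$. For small $\varepsilon>0$ this is a positive kernel model with domains $\D$, and $\mu(\bW,\bw)=\mu_\emptyset(\theta)$.

Let $(\bX,\bx)\ne(\bW,\bw)$ be an MIS arm. If $\bX$ meets $\bT$, its mean is within $O(\varepsilon)$ of the mean, under $\theta$, of its restriction to $\bT$. For small $\varepsilon$ it is therefore strictly worse than $(\bW,\bw)$ with respect to $\lambda_{\bX\cap\bT}$. If $\bX$ is disjoint from $\bT$, then $\bW$ is independent of the exogenous inputs of $\bT$, and
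\[
\lambda\cdot\mu(\bX,\bx)=\lambda\cdot\mu(\bW,\bw)-\varepsilon\sum_{W\in\bW}\PP(W\ne w_W\mid do(\bX=\bx))+O(\varepsilon^2).
\]
The sum is at least $1/2$ unless $\bX\supseteq\bW$ and $\bx$ agrees with $\bw$ on $\bW$. In that exceptional case $\bX=\bW$, because $\bX$ is an MIS and every directed path from outside $\bT$ to a reward meets $\bW$. This was excluded.

There are finitely many arms, so one $\varepsilon>0$ works for all of them. This gives \eqref{eq:cert} for every MIS $\bX\ne\bW$, which proves (i) and shows that $\bW$ is a $\D$-PPOMIS. In case (ii) all the weight vectors used equal $\lambda$, which proves (ii).

\medskip\noindent\textbf{(Only if part.)}
Suppose that $\bW$ is an MIS but not a border. The border of $\MUCT(\bV\setminus\bW)$ is then a different MIS. By Proposition~\ref{prop:sound}, in every $\D$-model, each randomized intervention on $\bW$ has the same mean as some randomized intervention on that border. So $\bW$ is not a $\D$-PPOMIS.

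\medskip\noindent\textbf{(Corollary.)}
By Proposition~\ref{prop:sound}, the means of $\mathcal{A}$ have the same convex hull as the means of all arms. If $\mathcal{A}'$ omits an arm of $\mathcal{A}$, apply Theorem~\ref{thm:main}(ii) to that arm. Its mean lies on the Pareto frontier, and every mixture over $\mathcal{A}'$ falls short of its weighted reward by a fixed positive amount. \qed

\subsection{Proof of Theorem~\ref{thm:list}}

The set $\MUCT(\bA)$ can be computed in time $O(d(n+m))$. First find the ancestors of each reward in $\G[\bA]$. Then, starting from $\bR=\bY$ and $\mathbf{B}_Y=\{Y\}$, $\mathbf{C}_Y=\emptyset$ for each reward $Y$, apply the following rules in $\G[\bA]$ until nothing changes.
\begin{itemize}
\item A parent of a member of $\mathbf{B}_Y$ joins $\mathbf{B}_Y$ if it lies in $\bR$.
\item The members of $\mathbf{B}_Y$ and their bidirected neighbors join $\mathbf{C}_Y$, and so do the children of members of $\mathbf{C}_Y\cap\bR$.
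\item An ancestor of $Y$ in $\mathbf{C}_Y$ joins $\bR$.
\end{itemize}
The first rule traces $\beta$ backward and the second traces $\alpha$ forward, so the final $\bR$ is $\MUCT(\bA)$. There are $O(d(n+m))$ instances of the rules, each with at most two premises, and a queue processes them in linear time.

For a territory $\bT$ and a set $\bI$ with $\bY\subseteq\bI\subseteq\bT$, define $\textsc{List}(\bI,\bT)$ as follows. If $\bI=\bT$, output the border of $\bT$. Otherwise pick $V\in\bT\setminus\bI$ and call $\textsc{List}(\bI\cup\{V\},\bT)$. Then compute $\bT'=\MUCT(\bT\setminus\{V\})$, and call $\textsc{List}(\bI,\bT')$ if $\bI\subseteq\bT'$.

By Lemma~\ref{lem:terr}, the two branches partition the territories between $\bI$ and $\bT$ according to whether they contain $V$. Hence $\textsc{List}(\bY,\MUCT(\bV))$ reaches each territory exactly once. Distinct territories have distinct borders by the same lemma. The recursion has depth at most $n$ and every call produces an output, so $O(n)$ computations of $\MUCT$ separate consecutive outputs. \qed

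\end{document}
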